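\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\ind}{\mathbf{1}}

\title{A Short Proof of the Gaussian Approximation for\\ Lag-Window Estimators of the Spectral Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the Gaussian approximation of Krei{\ss}, Leucht and Paparoditis for the maximum deviation of a lag-window estimator over the positive Fourier frequencies. The estimator is treated as a function of the independent innovations and is compared with its Gaussian counterpart in a single interpolation step. Neither an approximation by processes with finite memory nor a decomposition into blocks is needed. The argument works under weaker assumptions and yields a faster rate of convergence.
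\end{abstract}

\section{Introduction}

This paper is concerned with the distribution of the largest deviation of a spectral density estimator from its mean, which is the distribution needed to calibrate a simultaneous confidence band. Let $X_1,\dots,X_T$ be a stretch of a centered stationary time series with autocovariance function $\gamma$ and spectral density $f$. For a window $w\colon[-1,1]\to\R$ and a truncation lag $1\le M_T<T$, the lag-window estimator is
\begin{equation}\label{eq.est}
\widehat f_T(\omega)=\frac1{2\pi}\sum_{|j|\le M_T}w(j/M_T)\,\mathrm e^{-\mathrm ij\omega}\,\widehat\gamma(j),
\qquad
\widehat\gamma(j)=\frac1T\sum_{t=|j|+1}^TX_tX_{t-|j|}.
\end{equation}
We study it jointly at the Fourier frequencies $\omega_k=2\pi k/T$, $k=1,\dots,N_T:=\lfloor T/2\rfloor$.

Bootstrap confidence bands for Gaussian time series were constructed by Neumann and Paparoditis (2008). For nonlinear processes, Liu and Wu (2010) and Yang and Zhou (2022) obtained Gumbel limits for the maximum deviation over coarser grids. Krei{\ss}, Leucht and Paparoditis (2024), referred to as KLP below, treated the full Fourier grid. Their main theorem states that the distribution of
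\[
\max_{1\le k\le N_T}\sqrt{T/M_T}\,\big|\widehat f_T(\omega_k)-E\widehat f_T(\omega_k)\big|
\]
is approximated, at a polynomial rate, by that of the corresponding Gaussian maximum.

The proof of KLP, the only one we know of, writes the estimator as a mean of variables whose memory grows with $M_T$ and follows the scheme of Zhang, Paparoditis and Politis (2022). After smoothing, it makes four comparisons. The process is replaced by one with finite memory, small blocks are discarded, big blocks are exchanged for Gaussian ones, and the covariance matrix, altered by the first two steps, is restored. The errors are controlled by two inequalities for quadratic forms in dependent variables, taken from Liu and Wu (2010) and Xiao and Wu (2014). Finally, two block lengths are balanced against the smoothing parameter and the decay of the dependence. For related results we refer to Zhang and Wu (2017) on high-dimensional means and to Chang et al.\ (2023) on spectral density matrices of mixing processes. Jirak, Peer and Wu (2026) recently obtained optimal rates for means through a detailed analysis of the effect of single innovations. They require moments of an order that grows with the sample size, which the present setting does not provide.

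Our proof makes one comparison only. We regard the estimator as a function of the independent innovations driving the process and interpolate directly to the Gaussian vector with the same covariance matrix. The error is governed by the response of the estimator to a change of one innovation and of two innovations. For a banded quadratic form, both responses follow from a product rule. Beyond textbook facts, we quote only Burkholder's inequality and Nazarov's anti-concentration inequality.

The comparison device is not new. Normal approximation through differences in single coordinates goes back to Chatterjee (2008) and Chen and R\"ollin (2010), and its combination with second derivatives is the idea of the second order Poincar\'e inequalities of Chatterjee (2009). Koike (2019) used a related approach for maxima of Gaussian quadratic forms. Our Lemma~\ref{l.comp} is a maximum-norm version of Theorem~3.2 of Dung (2019), with essentially the same proof. A bound of this type over rectangles is Theorem~1.3 of Fang and Koike (2021). It requires a nonsingular covariance matrix, whereas ours has rank at most $M_T+1$. The smoothing step is a variant of that in Chernozhukov, Chetverikov and Kato (2013). What we add is the bound on second differences in Lemma~\ref{l.diff}, and the observation that it makes finite-memory approximation and blocking unnecessary.

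Section~2 lists the assumptions. Section~3 states the Gaussian approximation and compares it with that of KLP, and Section~4 gives the studentized version used for confidence bands. All proofs are collected in Section~5.

\section{Setting and Assumptions}

We measure dependence by the physical dependence coefficients of Wu (2005) and write $\|U\|_q=(E|U|^q)^{1/q}$.

\medskip
\noindent{\bf Assumption 1:} $X_t=g(e_t,e_{t-1},\dots)$, where $g$ is measurable and $\{e_t,t\in\Z\}$ is i.i.d. Moreover, $EX_t=0$ and $\|X_t\|_m<\infty$ for some $m>16$. For $r\ge0$ let $\delta_m(r)=\|X_r-X_r'\|_m$, where $X_r'$ is obtained from $X_r$ by replacing $e_0$ with an independent copy. These coefficients satisfy
\begin{equation}\label{eq.dep}
\sum_{r=0}^\infty\sqrt{\delta_m(r)}<\infty .
\end{equation}

KLP assume $\delta_m(r)\le C(1+r)^{-\alpha}$ with $\alpha>3$, and \eqref{eq.dep} already holds for $\alpha>2$. Condition \eqref{eq.dep} implies $\sum_r\delta_m(r)<\infty$. By the standard bound $|\gamma(j)|\le\sum_r\delta_m(r)\delta_m(r+|j|)$, the spectral density therefore exists and is bounded. The next condition will be used only for studentization.

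\medskip
\noindent{\bf Assumption 2:} $f$ is bounded away from zero.

\medskip
\noindent Of the window we need very little.

\medskip
\noindent{\bf Assumption 3:} $w$ is symmetric and bounded.

\medskip
\noindent The windows of KLP are symmetric and differentiable on $[-1,1]$, so they satisfy Assumption~3.

\section{Gaussian Approximation for Lag-Window Estimators}

By \eqref{eq.est} and the symmetry of $w$, the normalized deviation at $\omega_k$ is a centered quadratic form,
\begin{equation}\label{eq.S}
S_k:=\sqrt{\frac T{M_T}}\Big(\widehat f_T(\omega_k)-E\widehat f_T(\omega_k)\Big)
=\sum_{s,t=1}^TA^{(k)}_{st}\big(X_sX_t-EX_sX_t\big).
\end{equation}
Here $A^{(k)}_{st}=w((t-s)/M_T)\cos((t-s)\omega_k)/(2\pi\sqrt{TM_T})$ for $|t-s|\le M_T$, and $A^{(k)}_{st}=0$ otherwise. The only properties of these coefficients that we use are
\begin{equation}\label{eq.A}
A^{(k)}_{st}=A^{(k)}_{ts},\qquad |A^{(k)}_{st}|\le \frac{C}{\sqrt{TM_T}}\,\ind\{|t-s|\le M_T\}.
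\end{equation}
Let $\xi=(\xi_1,\dots,\xi_{N_T})$ be a centered Gaussian vector with the same covariance matrix as $S=(S_1,\dots,S_{N_T})$. Write $|y|_\infty=\max_k|y_k|$ and
\[
\rho_T=\sup_{x\in\R}\big|P(|S|_\infty\le x)-P(|\xi|_\infty\le x)\big| .
\]

\begin{thm}\label{t.main}
Let Assumptions 1 and 3 hold, and suppose that, for a constant $c$ not depending on $T$,
\begin{equation}\label{eq.var}
\min_{1\le k\le N_T}ES_k^2\ge c>0 .
\end{equation}
\begin{itemize}
\item[(i)] There is a constant $C$ such that, for all $T\ge2$ and $\tau>0$,
\begin{equation}\label{eq.main}
\rho_T\le C\Big(\frac{(\log T)^{3/2}}{\tau}+\tau^2\,T^{8/m}\sqrt{\frac{M_T}T}+\tau^3\,\frac{T^{6/m}}{\sqrt T}\Big).
\end{equation}
\item[(ii)] If $M_T\sim T^{a_s}$, then
\begin{equation}\label{eq.rate}
\rho_T=\Oh\big(T^{-\lambda_*}(\log T)^{3/2}\big),\qquad
\lambda_*=\min\Big\{\frac{1-a_s-16/m}6,\ \frac{1-12/m}8\Big\}.
\end{equation}
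\item[(iii)] In particular, let $M_T\sim T^{a_s}$ and let the positive numbers $\lambda$, $a_s$, $a_l$ satisfy
\begin{equation}\label{eq.KLP}
a_s+\max\{4\lambda,\,2\lambda+4/m\}<a_l<1-6\lambda-12/m .
\end{equation}
Then $\lambda<\lambda_*$ and
\[
\rho_T=\Oh\big(T^{-\kappa}+T^{-\lambda}(\log N_T)^{3/2}\big),
\]
where $\kappa=\min\big\{(a_l-a_s)/2-\lambda-\max\{2/m,\lambda\},\ (1-a_l)/2-6/m-3\lambda\big\}$.
\end{itemize}
\end{thm}

\begin{remark}{~}
\begin{itemize}
\item[(i)] Part (iii) contains Theorem~1 of KLP. Their statistic $T^{-1/2}\sum_tZ_{t,k}$ is our $S_k$, and \eqref{eq.var} is one of their hypotheses. They also impose a lower bound on $\alpha$ in terms of $\lambda$, $a_s$, $a_l$ and $m$. That bound pays for the finite-memory approximation and is not needed here.
\item[(ii)] The rate \eqref{eq.rate} is strictly faster than the one in part (iii) for every admissible choice of parameters. For $a_s=1/5$ and $m\to\infty$, the best exponent of KLP tends to $2/35$, while $\lambda_*$ tends to $1/8$. We do not claim that $\lambda_*$ is optimal.
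\end{itemize}
\end{remark}

\section{Studentization for Confidence Bands}

Bands whose width is proportional to $\widehat f_T$ are based on the statistic
\[
\widehat V=\max_{1\le k\le N_T}|S_k|/\widehat f_T(\omega_k),
\]
which may be given any value if a denominator vanishes. Put $\widetilde\xi_k=\xi_k/f(\omega_k)$.

\begin{thm}\label{t.stud}
Let Assumptions 1 to 3 and \eqref{eq.var} hold, let $M_T\sim T^{a_s}$ with $0<a_s<1$, and suppose that $\sup_\omega|E\widehat f_T(\omega)-f(\omega)|=\Oh(M_T^{-2})$. Then
\[
\sup_{x\in\R}\big|P(\widehat V\le x)-P(|\widetilde\xi|_\infty\le x)\big|
=\Oh\big(T^{-\min\{\lambda_*,\,2a_s\}}(\log T)^{3/2}\big).
\]
\end{thm}

\begin{remark}
The hypotheses of Theorem~2 of KLP include \eqref{eq.KLP} and imply $\lambda<2a_s$, so that result follows from Theorem~\ref{t.stud}. To obtain a band, KLP go on to estimate the quantiles of $|\widetilde\xi|_\infty$ by a multiplier bootstrap. We do not revisit that step.
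\end{remark}

\section{Auxiliary Lemmas and Proofs}

We abbreviate $M=M_T$, $N=N_T$ and $\delta=\delta_m$, and set $\delta(r)=0$ for $r<0$. Unless limits are shown, the indices $i,j,r,d$ run over $\Z$, the indices $s,t$ over $1,\dots,T$, and the indices $k,l$ over $1,\dots,N$. Constants $C$ never depend on these indices, nor on $T$, $M$, $\tau$ or $x$.

The two inequalities we quote are the following. For $q\ge2$ and martingale differences $\eta_1,\dots,\eta_n$ in $L^q$, Burkholder's inequality in the form of Rio (2009, Theorem~2.1) states that
\begin{equation}\label{eq.burk}
\|\eta_1+\dots+\eta_n\|_q^2\le(q-1)\big(\|\eta_1\|_q^2+\dots+\|\eta_n\|_q^2\big).
\end{equation}
For a centered Gaussian vector $\zeta$ in $\R^N$ whose variances are at least $c>0$, Nazarov's inequality (Chernozhukov, Chetverikov and Kato, 2017, Theorem~1), applied to $(\zeta,-\zeta)$, states that
\begin{equation}\label{eq.naz}
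P(x<|\zeta|_\infty\le x+\varepsilon)\le\frac{\varepsilon}{\sqrt c}\big(\sqrt{2\log(2N)}+2\big),\qquad x\in\R,\ \varepsilon>0 .
\end{equation}

Let $\F_i=\sigma(e_j,\,j\le i)$. For an integrable function $U$ of the innovations define
\[
E_iU=E(U\mid e_j,\,j\ne i),\qquad D_iU=U-E_iU,\qquad P_iU=E(D_iU\mid\F_i).
\]
Each of the operators $E_i$ and $E(\,\cdot\mid\F_j)$ integrates out a set of independent variables. Hence they are contractions on every $L^q$, $q\ge1$, and they commute by Fubini's theorem. In particular,
\begin{equation}\label{eq.contr}
\|D_iU\|_q\le2\|U\|_q,\qquad \|P_iU\|_q\le\|D_iU\|_q,\qquad \|D_jP_iU\|_q\le\|D_jD_iU\|_q .
\end{equation}
Further, $P_iU=E(U\mid\F_i)-E(U\mid\F_{i-1})$. For $U\in L^q$, martingale convergence and Kolmogorov's zero-one law thus give $U-EU=\sum_iP_iU$ in $L^q$, and \eqref{eq.burk} yields
\begin{equation}\label{eq.mom}
\|U-EU\|_q^2\le(q-1)\sum_i\|D_iU\|_q^2,\qquad q\ge2 .
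\end{equation}
Finally, $UV=D_iU\cdot V+E_iU\cdot D_iV+E_iU\cdot E_iV$, and $D_i$ annihilates the last term. This gives the product rule
\begin{equation}\label{eq.prod}
D_i(UV)=D_i\big(D_iU\cdot V+E_iU\cdot D_iV\big)
\end{equation}
and, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq.prodnorm}
\|D_i(UV)\|_q\le2\|D_iU\|_{2q}\|V\|_{2q}+2\|U\|_{2q}\|D_iV\|_{2q}.
\end{equation}

The first lemma contains all that we need to know about the estimator. Its bound on first differences is obtained by summing over one time index before taking norms, as in Liu and Wu (2010) and Xiao and Wu (2014).

\begin{lemma}\label{l.diff}
Under Assumption 1 and \eqref{eq.A}, there are nonnegative sequences $(u_i)$ and $(v_d)$ such that
\[
\|D_iS_k\|_{m/2}\le Cu_i,\qquad \|D_jD_iS_k\|_{m/2}\le Cv_{i-j}
\]
for all $i,j,k$, and
\[
\sum_iu_i^2\le C,\qquad \sum_iu_i^3\le\frac C{\sqrt T},\qquad \sum_dv_d\le C\sqrt{\frac MT}.
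\]
\end{lemma}

\begin{proof}
The variable $D_iX_t$ is the conditional expectation, given all the innovations, of the change in $X_t$ when $e_i$ is replaced by an independent copy. Together with \eqref{eq.contr} and $D_jD_i=D_iD_j$, this gives
\begin{equation}\label{eq.X}
\|D_iX_t\|_m\le\delta(t-i),\qquad
\|D_jD_iX_t\|_m\le2\min\{\delta(t-i),\delta(t-j)\}\le2\sqrt{\delta(t-i)\delta(t-j)} .
\end{equation}
Fix $k$ and put
\[
Y_t=\sum_sA^{(k)}_{st}X_s,\qquad b(r)=\frac1{\sqrt{TM}}\sum_{|d|\le M}\delta(r+d).
\]
Since $\delta$ is summable, $\sup_rb(r)\le C/\sqrt{TM}$ and $\sum_rb(r)\le C\sqrt{M/T}$, so that $\sum_rb(r)^2\le C/T$. Using first \eqref{eq.A} and \eqref{eq.X}, and then \eqref{eq.mom} with $EY_t=0$, we obtain
\begin{equation}\label{eq.Y}
\|D_jY_t\|_m\le Cb(t-j),\qquad \|Y_t\|_m\le C/\sqrt T .
\end{equation}
The same bounds hold for $Y_t+E_iY_t$, because $E_i$ is a contraction commuting with $D_j$.

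Now apply \eqref{eq.prod} to each product $X_tX_s$ in \eqref{eq.S}. By the symmetry of $A^{(k)}$,
\begin{equation}\label{eq.key}
D_iS_k=D_i\Big(\sum_tD_iX_t\cdot(Y_t+E_iY_t)\Big).
\end{equation}
Hence \eqref{eq.X} and \eqref{eq.Y} give $\|D_iS_k\|_{m/2}\le Cu_i$ with $u_i=T^{-1/2}\sum_{t=1}^T\delta(t-i)$. We have $\sup_iu_i\le C/\sqrt T$ and $\sum_iu_i\le C\sqrt T$, which implies both assertions on $(u_i)$.

Next apply $D_j$ to \eqref{eq.key}, move it past the outer $D_i$, and use \eqref{eq.prodnorm} for each summand. By \eqref{eq.X} and \eqref{eq.Y},
\[
\|D_jD_iS_k\|_{m/2}\le C\sum_t\Big(\frac{\sqrt{\delta(t-i)\delta(t-j)}}{\sqrt T}+\delta(t-i)\,b(t-j)\Big)\le Cv_{i-j},
\]
where $v_d=\sum_r\big(T^{-1/2}\sqrt{\delta(r)\delta(r+d)}+\delta(r)b(r+d)\big)$. Finally, by \eqref{eq.dep},
\[
\sum_dv_d=\frac1{\sqrt T}\Big(\sum_r\sqrt{\delta(r)}\Big)^2+\sum_r\delta(r)\sum_db(d)\le C\sqrt{\frac MT}. \qedhere
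\]
\end{proof}

The second lemma compares $S$ with $\xi$ by means of the random matrix
\[
\Gamma_{kl}=\sum_iP_iS_k\cdot D_iS_l .
\]
This series converges absolutely in $L^{m/4}$ by \eqref{eq.contr} and Lemma~\ref{l.diff}. For a smooth function $h$ on $\R^N$ let $|\nabla^ph(y)|_1$ denote the sum of the absolute values of its $N^p$ partial derivatives of order $p$ at $y$, and let $K_p=\sup_y|\nabla^ph(y)|_1$.

\begin{lemma}\label{l.comp}
In the setting of Lemma~\ref{l.diff}, if $K_1$, $K_2$ and $K_3$ are finite, then
\[
|Eh(S)-Eh(\xi)|\le\frac{K_2}2\,E\max_{k,l}|\Gamma_{kl}-E\Gamma_{kl}|+\frac{K_3}2\sum_iE|D_iS|_\infty^3 .
\]
\end{lemma}

\begin{proof}
Let $U$ and $U_i$, $i\in\Z$, be square integrable functions of the innovations, where $U_i$ does not depend on $e_i$. Since $S_k=\sum_iP_iS_k$ in $L^2$ and $E_iP_iS_k=0$,
\begin{equation}\label{eq.cov}
E(S_kU)=\sum_iE\big(P_iS_k\cdot(U-U_i)\big).
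\end{equation}
The choice $U=S_l$, $U_i=E_iS_l$ shows that $E\Gamma_{kl}=E(S_kS_l)=E(\xi_k\xi_l)$.

Take $\xi$ independent of the innovations and put $W=S\sin\theta+\xi\cos\theta$ for $0\le\theta\le\pi/2$. Differentiation and Gaussian integration by parts in $\xi$ give
\begin{equation}\label{eq.der}
\frac{\mathrm d}{\mathrm d\theta}Eh(W)=\cos\theta\,\Big(\sum_kE\big(S_k\,\partial_kh(W)\big)-\sin\theta\sum_{k,l}E\Gamma_{kl}\cdot E\,\partial_{kl}h(W)\Big).
\end{equation}
The vector $W-D_iS\sin\theta=E_iS\sin\theta+\xi\cos\theta$ does not depend on $e_i$. Conditionally on $\xi$, we may therefore use \eqref{eq.cov} with $U=\partial_kh(W)$ and $U_i=\partial_kh(W-D_iS\sin\theta)$. Summing over $k$ and applying Taylor's formula at $W$, we get
\[
\sum_kE\big(S_k\,\partial_kh(W)\big)=\sin\theta\sum_{k,l}E\big(\Gamma_{kl}\,\partial_{kl}h(W)\big)+R_\theta,
\]
where
\[
|R_\theta|\le\frac{K_3}2\sum_iE\big(|P_iS|_\infty|D_iS|_\infty^2\big)\le\frac{K_3}2\sum_iE|D_iS|_\infty^3
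\]
by the inequalities of H\"older and Jensen. Thus the derivative \eqref{eq.der} is at most
\[
\cos\theta\,\Big(K_2\sin\theta\;E\max_{k,l}|\Gamma_{kl}-E\Gamma_{kl}|+|R_\theta|\Big)
\]
in absolute value. Integration over $[0,\pi/2]$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.main}]
(i) We first bound the two terms in Lemma~\ref{l.comp}. By \eqref{eq.prodnorm}, \eqref{eq.contr} and Lemma~\ref{l.diff},
\[
\|D_j\Gamma_{kl}\|_{m/4}\le C\sum_iu_iv_{i-j}=C\sum_dv_du_{j+d}.
\]
Hence \eqref{eq.mom} and the triangle inequality in $\ell^2(\Z)$ give
\[
\|\Gamma_{kl}-E\Gamma_{kl}\|_{m/4}\le C\Big(\sum_dv_d\Big)\Big(\sum_ju_j^2\Big)^{1/2}\le C\sqrt{\frac MT}.
\]
For any $n$ random variables, the $L^q$ norm of their maximum modulus is at most $n^{1/q}$ times the largest of their $L^q$ norms. We use this with $(n,q)=(N^2,m/4)$ and with $(n,q)=(N,m/2)$ to obtain
\begin{equation}\label{eq.two}
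E\max_{k,l}|\Gamma_{kl}-E\Gamma_{kl}|\le CT^{8/m}\sqrt{\frac MT},\qquad
\sum_iE|D_iS|_\infty^3\le CN^{6/m}\sum_iu_i^3\le C\frac{T^{6/m}}{\sqrt T}.
\end{equation}

It remains to choose $h$. Fix a smooth function $\psi\colon\R\to[0,1]$ which equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For $x\in\R$ put
\[
G_x(y)=\frac{\mathrm e^{-\tau x}}N\sum_k\cosh(\tau y_k),\qquad h_x=\psi\circ G_x,\qquad \varepsilon=\frac{\log(4N)}\tau .
\]
Since $(2N)^{-1}\mathrm e^{\tau(|y|_\infty-x)}\le G_x(y)\le\mathrm e^{\tau(|y|_\infty-x)}$, we have
\begin{equation}\label{eq.sand}
\ind\{|y|_\infty\le x\}\le h_x(y)\le\ind\{|y|_\infty\le x+\varepsilon\}.
\end{equation}
The mixed partial derivatives of $G_x$ vanish, so $|\nabla^pG_x|_1\le\tau^pG_x$. The derivatives of $\psi$ vanish outside $[1,2]$. The chain rule therefore shows that $h_x$ has $K_p\le C\tau^p$ for $p=1,2,3$. By Lemma~\ref{l.comp} and \eqref{eq.two},
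\[
\Delta:=\sup_x|Eh_x(S)-Eh_x(\xi)|\le C\Big(\tau^2\,T^{8/m}\sqrt{\frac MT}+\tau^3\,\frac{T^{6/m}}{\sqrt T}\Big).
\]
Applying \eqref{eq.sand} to $h_{x-\varepsilon}$ and to $h_x$ gives
\[
P(|\xi|_\infty\le x-\varepsilon)-\Delta\le P(|S|_\infty\le x)\le P(|\xi|_\infty\le x+\varepsilon)+\Delta .
\]
By \eqref{eq.var} and \eqref{eq.naz}, it follows that $\rho_T\le\Delta+C\varepsilon\sqrt{\log T}$, which is \eqref{eq.main}.

(ii) The definition of $\lambda_*$ gives $T^{8/m}\sqrt{M/T}=\Oh(T^{-3\lambda_*})$ and $T^{6/m-1/2}\le T^{-4\lambda_*}$. Now take $\tau=T^{\lambda_*}$ in \eqref{eq.main}.

(iii) Condition \eqref{eq.KLP} implies $a_s+2\lambda+4/m<1-6\lambda-12/m$, that is, $8\lambda<1-a_s-16/m$. Hence $\lambda<\lambda_*$. Since $\log N_T\sim\log T$, part (ii) gives $\rho_T=\Oh(T^{-\lambda}(\log N_T)^{3/2})$, and the assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.stud}]
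Put $V=\max_k|S_k|/f(\omega_k)$ and $r_T=T^{-\lambda_*}(\log T)^{3/2}$. Because $f$ is bounded and bounded away from zero, \eqref{eq.A} and \eqref{eq.var} remain valid, with other constants, when $S_k$ is divided by $f(\omega_k)$. The proof of Theorem~\ref{t.main} therefore gives
\begin{equation}\label{eq.V}
\sup_x\big|P(V\le x)-P(|\widetilde\xi|_\infty\le x)\big|=\Oh(r_T).
\end{equation}
The variances of the $\widetilde\xi_k$ are bounded, by \eqref{eq.mom} and Lemma~\ref{l.diff}. For a sufficiently large constant $B$, a union bound thus yields $P(|\widetilde\xi|_\infty>B\sqrt{\log T})\le1/T$. By \eqref{eq.V}, the event $\{V\le B\sqrt{\log T}\}$ has probability $1-\Oh(r_T)$. On this event the bias assumption gives
\[
\max_k\Big|\frac{\widehat f_T(\omega_k)}{f(\omega_k)}-1\Big|\le\beta_T:=B\sqrt{\frac{M\log T}T}+\frac C{M^2}.
\]
For large $T$ we have $\beta_T\le1/2$, and then $|\widehat V-V|\le2\beta_TV\le2B\beta_T\sqrt{\log T}$ on the same event. By \eqref{eq.V} and \eqref{eq.naz}, the distance to be bounded is $\Oh(r_T+\beta_T\log T)$. This is of the asserted order, since $\sqrt{M/T}=\Oh(T^{-\lambda_*})$ and $M^{-2}=\Oh(T^{-2a_s})$.
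\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Chang, J., Jiang, Q., McElroy, T.~S. and Shao, X. (2023). Statistical inference for high-dimensional spectral density matrix. arXiv:2212.13686.

Chatterjee, S. (2008). A new method of normal approximation. \emph{Ann. Probab.} {\bf 36}, 1584--1610.

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields} {\bf 143}, 1--40.

Chen, L.~H.~Y. and R\"ollin, A. (2010). Stein couplings for normal approximation. arXiv:1003.6039.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.} {\bf 41}, 2786--2819.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Detailed proof of Nazarov's inequality. arXiv:1711.10696.

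Dung, N.~T. (2019). Explicit rates of convergence in the multivariate CLT for nonlinear statistics. \emph{Acta Math. Hungar.} {\bf 158}, 173--201. Numbering as in arXiv:1808.08053.

Fang, X. and Koike, Y. (2021). High-dimensional central limit theorems by Stein's method. \emph{Ann. Appl. Probab.} {\bf 31}, 1660--1686. Numbering as in arXiv:2001.10917.

Jirak, M., Peer, D. and Wu, W.~B. (2026). Gaussian approximation for maxima under physical dependence. arXiv:2612.26982.

Koike, Y. (2019). Gaussian approximation of maxima of Wiener functionals and its application to high-frequency data. \emph{Ann. Statist.} {\bf 47}, 1663--1687.

Krei{\ss}, J.-P., Leucht, A. and Paparoditis, E. (2024). Gaussian approximation for lag-window estimators and the construction of confidence bands for the spectral density. arXiv:2407.12316.

Liu, W. and Wu, W.~B. (2010). Asymptotics of spectral density estimates. \emph{Econometric Theory} {\bf 26}, 1218--1245.

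Neumann, M.~H. and Paparoditis, E. (2008). Simultaneous confidence bands in spectral density estimation. \emph{Biometrika} {\bf 95}, 381--397.

Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. \emph{J. Theoret. Probab.} {\bf 22}, 146--163.

Wu, W.~B. (2005). Nonlinear system theory: Another look at dependence. \emph{Proc. Natl. Acad. Sci. USA} {\bf 102}, 14150--14154.

Xiao, H. and Wu, W.~B. (2014). Portmanteau test and simultaneous inference for serial covariances. \emph{Statist. Sinica} {\bf 24}, 577--599.

Yang, J. and Zhou, Z. (2022). Spectral inference under complex temporal dynamics. \emph{J. Amer. Statist. Assoc.} {\bf 117}, 133--155.

Zhang, D. and Wu, W.~B. (2017). Gaussian approximation for high dimensional time series. \emph{Ann. Statist.} {\bf 45}, 1895--1919.

Zhang, Y., Paparoditis, E. and Politis, D.~N. (2022). Simultaneous statistical inference for second order parameters of time series under weak conditions. arXiv:2110.14067.

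\endgroup
\end{document}
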